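# Contextual Bandits with Non-Linear Diffusion Priors: Optimal Bayes Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The known regret bound for diffusion Thompson sampling (dTS) requires a linear diffusion model and Gaussian rewards, and it grows exponentially with the depth. We prove a bound for arbitrary non-linear diffusion priors of finite variance whose leading term does not involve the latent layers. We match it with lower bounds valid for every such prior, and we extend it to logistic and other bounded generalized linear rewards. These guarantees concern exact posterior sampling. We also show that the closed-form approximation proposed for dTS can incur linear regret, and we give an efficient variant that keeps the optimal rate under Gaussian rewards.

## 1 Introduction

When a contextual bandit has many actions, an agent can benefit from a prior that ties their parameters together. Aouali (2025) builds such a prior from a diffusion model with $L$ latent layers and runs Thompson sampling with it. For $n$ rounds, $K$ actions and dimension $d$, the main theorem of that paper bounds the Bayes regret by

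$$\tilde{\mathcal O}\Big(\sqrt{n\Big(dK(\sigma^2+\sigma_1^2)+d\sum_{\ell=1}^L(\sigma^2+\sigma_{\ell+1}^2)\,\sigma_{\max}^{2\ell}\Big)}\Big),\qquad \sigma_{\max}^2=1+\max_\ell \frac{\sigma_\ell^2}{\sigma^2}. \tag{1}$$

Here the $\sigma_\ell^2$ are the layer variances, and $\sigma^2$ is the reward variance, which we display as it appears in the constants of the proof. The theorem assumes linear links and Gaussian rewards, so the whole prior is Gaussian. That paper leaves open the cases of non-linear links and non-Gaussian rewards, a matching lower bound, and the effect of its posterior approximation.

We address all four questions. Precisely, we show that exact dTS has regret $\tilde{\mathcal O}(\sigma\sqrt{ndK})$ plus a burn-in term, for arbitrary links (Theorem 1). This is optimal for each individual diffusion prior, and the leading constant is sharp when $d\gg K\gg1$ (Theorem 2). The rate $\sqrt{ndK}$ also holds for bounded generalized linear rewards, with no dependence on the smallest slope of the mean function (Theorem 3). Finally, an algorithm using $\mathcal O(Kd^2)$ time per round attains the Gaussian rate (Proposition 4), whereas the closed-form approximation can fail (Proposition 5).

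Diffusion priors were also used for exploration by Hsieh et al. (2023) and Kveton et al. (2024). The more recent account of dTS by Aouali (2026) still restricts its bound to linear links. The analyses of Thompson sampling with general priors that we know of give at best $\sqrt{ndK\min\{d,K\}}$ in this model. Appendix A gives the comparison and credits the techniques that we borrow.

## 2 Setting

There are $K\ge2$ actions. In round $t\in[n]$, the agent sees $X_t\in\mathbb R^d$, plays $A_t\in[K]$, and receives $Y_t$. We use the per-action model of Aouali (2025):

$$
\begin{aligned}
\psi_L&\sim\mathcal N(0,\Sigma_{L+1}), &
\psi_{\ell-1}\mid\psi_\ell&\sim\mathcal N(f_\ell(\psi_\ell),\Sigma_\ell)\quad(2\le \ell\le L),\\
\theta_a\mid\psi_1&\overset{\text{i.i.d.}}{\sim}\mathcal N(f_1(\psi_1),\sigma_1^2I_d), &
Y_t\mid X_t,\theta_{A_t}&\sim P(\cdot\mid X_t^\top\theta_{A_t}).
\end{aligned}
$$

We take $\sigma_1>0$ and write $m=f_1(\psi_1)$. The vectors $\theta_a-m$ are then i.i.d. Gaussian and independent of $m$. Let $g(z)$ be the mean of $P(\cdot\mid z)$ and let $H_t=(X_i,A_i,Y_i)_{i<t}$. The Bayes regret is

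$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Big(\max_a g(X_t^\top\theta_a)-g(X_t^\top\theta_{A_t})\Big).$$

Two assumptions hold throughout.

**(A1) Contexts.** We have $\|X_t\|\le1$, and $X_t$ is a function of $H_t$ and of independent external randomness. Contexts may therefore be adaptive. We call them *oblivious* if the whole sequence is fixed or drawn in advance, which includes i.i.d. contexts.

**(A2) Prior.** For some $m_0\in\mathbb R^d$, $k\in[d]$ and $\tau>0$, the vector $m-m_0$ lies in a fixed $k$-dimensional subspace and $\mathbb E\|m-m_0\|^2\le k\tau^2$. We write $\Pi$ for the orthogonal projection onto this subspace.

Rewards satisfy one of the following.

**(A3) Gaussian rewards.** $P(\cdot\mid z)=\mathcal N(z,\sigma^2)$ with $\sigma>0$.

**(A4) Bounded generalized linear rewards.** $P(\cdot\mid z)$ has density $e^{yz-\phi(z)}$ with respect to a non-degenerate probability measure on $[0,1]$, so $g=\dot\phi$. Logistic rewards are an example.

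**Remark 1 (Scope of (A2)).** With $k=d$, (A2) only asks that $m$ have finite variance. Suppose that the links are Lipschitz and $\Sigma_\ell\preceq\sigma_\ell^2I_d$. Then $m$ is a $\tau$-Lipschitz function of a standard Gaussian vector, where
$$\tau^2=\sum_{\ell=1}^L\sigma_{\ell+1}^2\prod_{i=1}^{\ell}\mathrm{Lip}(f_i)^2.$$
By the Gaussian Poincaré inequality, (A2) holds with this $\tau$ and $m_0=\mathbb Em$. The assumptions behind (1) give $\tau^2=\sum_\ell\sigma_{\ell+1}^2$.

## 3 Diffusion Thompson sampling

### 3.1 Algorithm

*Exact dTS* draws $\psi_{t,L},\dots,\psi_{t,1}$ and then $\theta_t=(\theta_{t,a})_a$ from their conditional posteriors. It plays $A_t=\arg\max_aX_t^\top\theta_{t,a}$, with ties resolved by index. Under (A3), the action parameters are independent given $(H_t,m)$, and

$$\theta_a\mid H_t,m\sim\mathcal N\big(\hat\Sigma_{t,a}(\sigma_1^{-2}m+b_{t,a}),\ \hat\Sigma_{t,a}\big), \tag{2}$$

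where
$$\hat\Sigma_{t,a}^{-1}=\sigma_1^{-2}I_d+\sigma^{-2}\sum_{i<t:A_i=a}X_iX_i^\top,\qquad b_{t,a}=\sigma^{-2}\sum_{i<t:A_i=a}Y_iX_i.$$

### 3.2 Posterior approximation

For non-linear links, Aouali (2025) replaces the latent posteriors with closed-form Gaussians. We need only the case $L=1$, in which

$$\psi_{t,1}\sim\mathcal N(\bar\Sigma_t\bar B_t,\bar\Sigma_t),\qquad \bar\Sigma_t^{-1}=\Sigma_2^{-1}+\bar G_t, \tag{3}$$
$$\bar G_t=\sum_a\big(\sigma_1^{-2}I_d-\sigma_1^{-4}\hat\Sigma_{t,a}\big),\qquad \bar B_t=\sigma_1^{-2}\sum_a\hat\Sigma_{t,a}b_{t,a}.$$

The action parameters are then drawn from (2), with $f_1(\psi_{t,1})$ in place of $m$.

### 3.3 An efficient variant

Our variant tracks $m$ with a Kalman filter, even though $m$ need not be Gaussian. Start from $\hat m_1=m_0$ and $C_1=\tau^2\Pi$, and define

$$
\begin{aligned}
s_{t,a}^2&=X_t^\top\hat\Sigma_{t,a}X_t, & v_{t,a}&=\sigma_1^{-2}\hat\Sigma_{t,a}X_t,\\
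\hat Z_{t,a}&=X_t^\top\hat\Sigma_{t,a}b_{t,a}+v_{t,a}^\top\hat m_t, & W_{t,a}&=\sigma^2+s_{t,a}^2+v_{t,a}^\top C_tv_{t,a}.
\end{aligned}
$$

For these quantities, an omitted action index means $a=A_t$. The filter update is

$$\hat m_{t+1}=\hat m_t+\frac{C_tv_t(Y_t-\hat Z_t)}{W_t},\qquad C_{t+1}=C_t-\frac{C_tv_tv_t^\top C_t}{W_t}. \tag{4}$$

**Algorithm 1 (filtered dTS).** The inputs are a threshold $h$ and a rate $\gamma$. In round $t$:

1. If $W_{t,a}>h$ for some action $a$, play such an action.
2. Otherwise, draw $U_a\sim\mathcal N(\hat Z_{t,a},s_{t,a}^2)$ independently. Play $a$ with probability $P_a=1/(\eta+\gamma(\max_bU_b-U_a))$, where $\eta\in[1,K]$ makes these probabilities sum to one.
3. Observe $Y_t$ and update (2) and (4).

## 4 Informal theoretical insights

Formal statements are in Appendix C and proofs are in Appendix D.

**Informal Bayes regret bound.** Fix any diffusion prior satisfying (A2), with Gaussian rewards. In the worst case over oblivious contexts, the best achievable Bayes regret is

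$$\tilde\Theta\Big(\min\big\{n\sigma_1,\ \sigma\sqrt{ndK}+\sigma_1dK\big\}\Big), \tag{5}$$

and exact dTS attains it. For adaptive contexts, our upper bound has an extra factor $\sqrt d$ on the terms containing $\sigma_1$. The latent layers enter only through $k\le d$ and $\log(1+K\tau^2/\sigma_1^2)$. For 1-Lipschitz links and bounded layer variances, the dependence on $L$ is thus logarithmic.

**Sharp constant.** As $n\to\infty$, the regret of exact dTS is at most $(1+o(1))\,\sigma\sqrt{(1+2\log K)\,ndK\log n}$. For adaptive contexts, our lower bound matches this up to a factor that tends to one as $K\to\infty$ and $d/K\to\infty$.

**Non-Gaussian rewards.** Under (A4) and with Lipschitz links, exact dTS has regret $\tilde{\mathcal O}(\sqrt{ndK})+n^{o(1)}$.

**Technical contributions.** We never compute the marginal posterior of $\theta_a$. Instead, we split the regret according to the source of uncertainty. Given $m$, there are $dK$ coordinates to learn, but their posterior has Gaussian tails, so selecting among $K$ actions costs only $\sqrt{\log K}$. The posterior of $m$ is arbitrary and may cost $\sqrt K$, but $m$ has at most $d$ coordinates. Both parts are therefore of order at most $\sqrt{ndK}$, up to logarithms. A symmetrization identity separates out the plays of poorly estimated actions. With Gaussian rewards, $m$ cancels from the regret of these plays, so their cost scales with $\sigma_1$ instead of $\tau$.

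**Limitations.** Optimality is in the worst case over contexts, and particular context distributions may allow lower regret. We do not show that the extra $\sqrt d$ for adaptive contexts is necessary. Under (A4), the lower-order term is exponential in $\sigma_1\sqrt{d+\log(nK)}$, and we analyze only exact sampling. Our counterexample rules out a general guarantee for (3), but not one for links close to the identity. We do not treat the shared-parameter model, and we report no experiments.

### 4.1 Discussion

**Computational benefits.** Posterior sampling with a general diffusion prior is intractable under cryptographic assumptions (Gupta et al., 2024). Algorithm 1 avoids this step. It uses $\mathcal O(Kd^2)$ operations and one scalar normalization per round, and it needs only $(m_0,\Pi,\tau)$.

**Statistical benefits.** For linear links, Theorem 1 removes the entire sum over layers from (1), at every horizon and up to logarithms. If $\sigma=\sigma_\ell=1$, for example, $\tilde{\mathcal O}(\sqrt{nd(K+2^L)})$ becomes $\tilde{\mathcal O}(\sqrt{ndK})$. The lower bound in (5) holds even when $m$ is known. Hence, in this model, knowledge of the latent layers beyond their scale can improve the worst-case rate (5) only by logarithmic factors.

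## 5 Conclusion

Exact dTS attains the optimal Bayes regret rate with non-linear diffusion priors, for both Gaussian and bounded generalized linear rewards. The closed-form approximation does not inherit this guarantee, while a filtered variant does under Gaussian rewards. An efficient counterpart for generalized linear rewards remains open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- I. Aouali. Diffusion models meet contextual bandits. NeurIPS, 2025. arXiv:2402.10028.
- I. Aouali. On-policy and off-policy learning for large action spaces. arXiv:2607.28408, 2026.
- I. Aouali, B. Kveton, and S. Katariya. Mixed-effect Thompson sampling. AISTATS, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
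- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, and M. Skoglund. Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards. arXiv:2304.13593, 2023.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.
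- N. Hamidi and M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.
- J. Hong, B. Kveton, M. Zaheer, and M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.
- Y.-G. Hsieh, S. Kasiviswanathan, B. Kveton, and P. Blöbaum. Thompson sampling with diffusion generative prior. ICML, 2023.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- B. Kveton, B. Oreshkin, Y. Park, A. Deshmukh, and R. Song. Online posterior sampling with a diffusion prior. NeurIPS, 2024.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.
- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
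- G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: an information-theoretic analysis of Thompson sampling for contextual bandits. NeurIPS, 2022.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- A. Sawarni, N. Das, S. Barman, and G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
- Y. Zhu, J. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

# Supplementary materials

**Notation.** Let $\mathcal F_t=\sigma(H_t,X_t)$, and let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t$. Write $\|x\|_M^2=x^\top Mx$, $Z_{t,a}=X_t^\top\theta_a$ and $Z_t=Z_{t,A_t}$. A variable $\xi$ has *proxy* $s^2$ if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The maximum of $N$ such variables has mean at most $s\sqrt{2\log N}$. Let $\mu_K$ be the expected maximum of $K$ independent standard Gaussians, so that $\mu_K\le\sqrt{2\log K}$ and $\mu_K\sim\sqrt{2\log K}$. The letter $c$ denotes positive universal constants. The notation $\tilde{\mathcal O}$ hides logarithms of $n,d,K,\sigma_1/\sigma$ and $\tau/\sigma_1$.

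## A Extended related work

**Hierarchical Bayesian bandits.** Hong et al. (2022) and Aouali et al. (2023) analyze jointly Gaussian hierarchies. Aouali (2025) already observes that collapsing a linear diffusion to two levels removes the exponential factor from (1). That argument retains a term of order $\sqrt{nd\sum_\ell\sigma_{\ell+1}^2}$, and it does not apply to non-linear links.

**Thompson sampling with general priors.** Our model has $dK$ action coordinates. Setting aside their boundedness conditions, existing bounds have order $dK\sqrt n$ (Hamidi and Bayati, 2021), $d\sqrt{Kn}$ (Hamidi and Bayati, 2020), or $K\sqrt{dn}$ (Neu et al., 2022; Gouverneur et al., 2023). Neu et al. obtain an information ratio of order $\log K$ when the prior and noise are Gaussian. Zhu et al. (2026) make the dependence on the prior scale additive for Gaussian and strongly log-concave priors. In dimension $dK$, their leading term is $\sigma dK\sqrt n$.

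**Other algorithms.** With oblivious contexts and bounded parameters, elimination attains a square-root dependence on the dimension (Chu et al., 2011); see Bae and Lee (2026) for logistic rewards. For adaptive action sets, the frequentist bound of Jin (2026) becomes $\tilde{\mathcal O}(K^{1/4}\sqrt{ndK})$ in dimension $dK$. These results concern a stronger notion of regret and do not analyze dTS.

**Borrowed techniques.** Lemma 6 uses the selection bound of Russo and Zou (2016) and the decoupling argument of Russo and Van Roy (2016). Lemma 7 uses a classical recursive least squares potential (Lai and Wei, 1982). Comparing a general posterior with a linear estimator is an idea of Hamidi and Bayati (2021), and combining trace and determinant potentials follows Zhu et al. (2026). Step 2 of Algorithm 1 is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The lower bounds use a change of measure as in Auer et al. (2002) and geometrically growing contexts as in Li et al. (2019). Theorem 3 adapts the confidence sets of Faury et al. (2020) and separates rounds by confidence width, as Sawarni et al. (2024) do.

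## B Posterior derivations

Assume (A3). The filter (4) is well defined along the trajectory of any policy. By (2),

$$Z_{t,a}=\hat Z_{t,a}+D_{t,a}+\xi_{t,a},\qquad D_{t,a}=v_{t,a}^\top(m-\hat m_t), \tag{6}$$

where the $\xi_{t,a}$ are independent $\mathcal N(0,s_{t,a}^2)$ variables given $(\mathcal F_t,m)$. Note that $s_{t,a}\le\sigma_1$ and $\|v_{t,a}\|\le1$.

Put $D_t=D_{t,A_t}$ and $\omega_t^2=\sigma^2+s_t^2$. Given $(\mathcal F_t,A_t,m)$, the variable $\zeta_t=Y_t-\hat Z_t-D_t$ is $\mathcal N(0,\omega_t^2)$. The Sherman–Morrison formula gives

$$\hat\Sigma_{t+1,A_t}=\hat\Sigma_{t,A_t}-\frac{\hat\Sigma_{t,A_t}X_tX_t^\top\hat\Sigma_{t,A_t}}{\omega_t^2},\qquad \bar G_{t+1}=\bar G_t+\frac{v_tv_t^\top}{\omega_t^2}. \tag{7}$$

Also $\bar G_1=0$ and $\bar G_t\preceq K\sigma_1^{-2}I_d$.

## C Formal theory

Define $\beta=1+2\log K$, $\nu=1+\min\{k,K\}$, $\rho=n\sigma_1^2/(dK\sigma^2)$, and

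$$\Lambda^{\rm act}=dK\log(1+\rho),\qquad \Lambda^{\rm lat}=k+k\log\Big(1+\frac{K\tau^2}{\sigma_1^2}\Big),\qquad \Delta=\sigma_1\Big(\sqrt{8d}+4\sqrt{\log(nK^2)}\Big).$$

**Theorem 1 (Arbitrary links).** Under (A1), (A2) and (A3), exact dTS satisfies $\mathcal{BR}(n)\le n\Delta$ and both

$$\mathcal{BR}(n)\le\sqrt{\beta n\,(\sigma^2\Lambda^{\rm act}+dK\sigma_1^2)}+\sqrt{2\nu n\,(\sigma^2+\sigma_1^2)\Lambda^{\rm lat}}+\Delta\min\{n,2\Lambda^{\rm lat}\}, \tag{8}$$

$$\mathcal{BR}(n)\le\sigma\sqrt{2\beta n\Lambda^{\rm act}}+\sigma\sqrt{2\nu n\Lambda^{\rm lat}}+2\Delta(\Lambda^{\rm act}+\Lambda^{\rm lat}). \tag{9}$$

If the contexts are oblivious or the links are linear, the term $\sqrt{8d}$ can be deleted from $\Delta$.

Since $\min\{n,x\}\le\sqrt{nx}$, the bound (8) is $\tilde{\mathcal O}(\sqrt{ndK(\sigma^2+\sigma_1^2)})$ at every horizon in these two cases.

**Theorem 2 (Lower bounds for every prior).** Fix any prior satisfying (A2), and assume (A3).

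(i) For all $n,d,K$, there is a deterministic context sequence satisfying (A1) on which every policy has
$$\mathcal{BR}(n)\ge\frac{c}{\log K}\min\big\{n\sigma_1,\ \sigma\sqrt{ndK}+\sigma_1dK\big\}.$$

(ii) Let $d\ge K$, and let $w>0$ solve $we^w=\rho$. There is an adaptive context rule satisfying (A1) under which every policy has
$$\mathcal{BR}(n)\ge\sigma\mu_K\sqrt{nK(d-K+1)\,w}.$$
If contexts must have norm exactly one, this holds with $\rho/(1+\rho)$ in place of $w$.

Theorem 1 and part (i) give (5). In part (ii), $w\ge\frac12\log(1+\rho)$, and $w\sim\log n$ as $n\to\infty$. Because $\Lambda^{\rm lat}$ does not depend on $n$, the ratio of (8) to this lower bound tends to
$$\frac{\sqrt{1+2\log K}}{\mu_K}\sqrt{\frac d{d-K+1}},$$
whatever the diffusion prior.

**Theorem 3 (Generalized linear rewards).** Assume (A1), (A2) and (A4). Let $S\ge1$ and $R\ge0$ be such that, with probability at least $1-1/n$, we have $\|\theta_a\|\le S$ and $X_t^\top(\theta_a-\theta_b)\le R$ for all $t\le n$ and all $a,b$. Then exact dTS satisfies

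$$\mathcal{BR}(n)\le\sqrt{2\beta ndK\log\Big(1+\frac{n\sigma_1^2}{dK}\Big)}+\frac12\sqrt{(K+1)n\Lambda^{\rm lat}}+c\,e^{2R}S^2d^2K\log^2(2nK).$$

Conversely, for every such prior and all large $n$, some deterministic context sequence forces $\mathcal{BR}(n)\ge c\,\dot g(0)\sqrt{ndK}/\log K$ for every policy.

Gaussian concentration allows $R=\mathcal O(\sigma_1\sqrt{d+\log(nK)})$, and $R=\mathcal O(\sigma_1\sqrt{\log(nK)})$ for oblivious contexts. For the Lipschitz links of Remark 1, it also allows $S=\mathcal O(1+\|m_0\|+(\tau+\sigma_1)\sqrt{d+\log(nK)})$. The last term is then $n^{o(1)}$.

**Proposition 4 (Efficient variant).** Assume (A1), (A2) and (A3), and set $\gamma=2\sqrt{nK/(h\Lambda^{\rm lat})}$. With $K$ in place of $\nu$, Algorithm 1 satisfies (8) if $h=2(\sigma^2+\sigma_1^2)$, and (9) if $h=2\sigma^2$. For oblivious contexts, $\sqrt{8d}$ can be deleted from $\Delta$.

**Proposition 5 (Failure of the closed-form approximation).** Let $\varepsilon\in(0,1]$, $d=L=1$, $K=2$, $X_t=1$ and $\sigma=\sigma_1=1$. Take $\Sigma_2=1600/\varepsilon$ and $f_1(\psi)=\frac12\max\{\psi,0\}$. Then dTS with the approximation (3) has $\mathcal{BR}(n)\ge c\,n^{1-\varepsilon}$ for every $n$.

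For $n\ge3$ and $\varepsilon=1/\log n$, this regret is $\Omega(n)$. On the same instance, (8) gives $\mathcal O(\sqrt{n\log n})$ for exact dTS.

## D Regret proofs

### D.1 Sketch of the proof

In each round, we choose an $\mathcal F_t$-measurable set $\mathcal A_t\subseteq[K]$ of well-estimated actions. Within round $t$, write $r_a=g(X_t^\top\theta_a)$, $r'_a=g(X_t^\top\theta_{t,a})$ and $A=A_t$. Let $A^*$ be the optimal action, with ties resolved by index. For a vector $\xi\in\mathbb R^K$ that is a function of $(\mathcal F_t,m,\theta)$, define

$$T_t(\xi)=\mathbb E_t\big[(\xi_{A^*}-\xi_A)\mathbf 1\{A^*,A\in\mathcal A_t\}\big].$$

Define also
$$Q_t=(r_{A^*}-r_A)+(r'_A-r'_{A^*})\mathbf 1\{A^*\in\mathcal A_t\}.$$

**Lemma 6 (One round).** Under exact dTS, $T_t$ is linear, vanishes on $\mathcal F_t$-measurable vectors, and satisfies

$$\mathbb E_t[r_{A^*}-r_A]=T_t(r)+\mathbb E_t\big[Q_t\mathbf 1\{A\notin\mathcal A_t\}\big]. \tag{10}$$

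(i) If $\xi_a$ has proxy $s_a^2$ given $\mathcal F_t$ for each $a\in\mathcal A_t$, then
$$T_t(\xi)\le\sqrt{\beta\,\mathbb E_t[s_A^2\mathbf 1\{A\in\mathcal A_t\}]}.$$

(ii) If $\xi_a=u_a^\top y$, with $\mathcal F_t$-measurable $u_a\in\mathbb R^j$ and square-integrable $y$, then
$$T_t(\xi)\le\sqrt{(1+\min\{j,K\})\,\mathbb E_t[\xi_A^2\mathbf 1\{A\in\mathcal A_t\}]}.$$

The next lemma bounds the sums over rounds. It uses only the second moment of $m$.

**Lemma 7 (Potentials).** Assume (A1), (A2) and (A3). For any policy, the following hold almost surely:

$$\sum_{t=1}^n\log\frac{\omega_t^2}{\sigma^2}\le\Lambda^{\rm act},\qquad \sum_{t=1}^ns_t^2\le\sigma^2\Lambda^{\rm act}+dK\sigma_1^2,\qquad \sum_{t=1}^n\log\frac{W_t}{\omega_t^2}\le\Lambda^{\rm lat}-k.$$

Moreover, $\mathbb E\sum_{t=1}^nD_t^2/W_t\le\Lambda^{\rm lat}$.

To prove Theorem 1, we apply the two parts of Lemma 6 to the two random terms of (6). Lemma 7 bounds the resulting sums and the number of plays outside $\mathcal A_t$.

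### D.2 Proof of Lemma 6

Given $\mathcal F_t$, the sample $\theta_t$ is independent of $(m,\theta)$ and has the law of $\theta$. Split the regret over the events $\{A^*,A\in\mathcal A_t\}$, $\{A\notin\mathcal A_t\}$ and $\{A\in\mathcal A_t,A^*\notin\mathcal A_t\}$. Exchanging $\theta$ and $\theta_t$ in the last term gives (10). The same symmetry shows that $T_t$ vanishes on $\mathcal F_t$-measurable vectors.

We may therefore center $\xi$ in (ii), which only decreases the right-hand side. In (i), the relevant coordinates are already centered. Put $p_a=\mathbb P_t(A=a)=\mathbb P_t(A^*=a)$ and $\pi=\sum_{a\in\mathcal A_t}p_a$. Independence and centering give

$$T_t(\xi)=\pi\,\mathbb E_t[\xi_{A^*}\mathbf 1\{A^*\in\mathcal A_t\}]+\sum_{a\in\mathcal A_t}p_a\mathbb E_t[\xi_a\mathbf 1\{A^*\notin\mathcal A_t\}].$$

Let $V=\sum_{a\in\mathcal A_t}p_as_a^2$ in (i), and $V=\sum_{a\in\mathcal A_t}p_a\mathbb E_t\xi_a^2$ in (ii). By Cauchy–Schwarz, the last sum is at most $\sqrt{(1-\pi)V}$. If the first expectation is at most $\sqrt{\kappa V}$, then

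$$T_t(\xi)\le(\sqrt{\pi\kappa}+\sqrt{1-\pi})\sqrt V\le\sqrt{(1+\kappa)V}.$$

It remains to find $\kappa$.

**(i)** Let $J$ be any random index in $[K]$, with law $q$. If $\xi_a$ has proxy $s_a^2$ and $q_a>0$, Jensen's inequality gives
$$\mathbb E[\xi_a\mid J=a]\le\inf_{\lambda>0}\frac1\lambda\log\frac{e^{\lambda^2s_a^2/2}}{q_a}=s_a\sqrt{2\log(1/q_a)}.$$
The entropy of $q$ is at most $\log K$, so Cauchy–Schwarz yields

$$\mathbb E\xi_J\le\sqrt{2\log K\cdot\mathbb Es_J^2}. \tag{11}$$

Apply this given $\mathcal F_t$ with $J=A^*$, setting the coordinates outside $\mathcal A_t$ to zero. This gives $\kappa=2\log K$.

**(ii)** Let $M=\sum_{a\in\mathcal A_t}p_au_au_a^\top$, with pseudo-inverse $M^+$. On $\{A^*\in\mathcal A_t\}$, the vector $u_{A^*}$ lies almost surely in the range of $M$. Hence

$$\mathbb E_t[u_{A^*}^\top y\,\mathbf 1\{A^*\in\mathcal A_t\}]\le\Big(\sum_{a\in\mathcal A_t}p_au_a^\top M^+u_a\Big)^{1/2}\big(\mathbb E_t[y^\top My]\big)^{1/2}=\sqrt{\operatorname{rank}(M)\,V}.$$

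We can take $\kappa=\min\{j,K\}$. ∎

### D.3 Proof of Lemma 7

**(I) Action terms.** The matrix determinant lemma gives
$$\sum_t\log(\omega_t^2/\sigma^2)=\sum_a\log\det(\sigma_1^2\hat\Sigma_{n+1,a}^{-1}).$$
The $dK$ eigenvalues on the right sum to at most $dK+n\sigma_1^2/\sigma^2$. The first claim follows from the inequality of arithmetic and geometric means.

Next, write $s_t^2=\sigma^2s_t^2/\omega_t^2+s_t^4/\omega_t^2$. We have $s_t^2/\omega_t^2\le\log(\omega_t^2/\sigma^2)$. By $\|X_t\|\le1$ and (7),
$$\frac{s_t^4}{\omega_t^2}\le\frac{\|\hat\Sigma_{t,A_t}X_t\|^2}{\omega_t^2}=\operatorname{Tr}\hat\Sigma_{t,A_t}-\operatorname{Tr}\hat\Sigma_{t+1,A_t}.$$
These differences sum to at most $dK\sigma_1^2$, which proves the second claim.

**(II) Latent terms.** Write $C_1=BB^\top$ with $B^\top B=\tau^2I_k$. Put $J_t=I_k+B^\top\bar G_tB$ and $u_t=B^\top v_t$. By (7), $J_{t+1}=J_t+u_tu_t^\top/\omega_t^2$. Induction using (4) then gives $C_t=BJ_t^{-1}B^\top$. Therefore $\det J_{t+1}/\det J_t=W_t/\omega_t^2$. The third claim follows from $J_1=I_k$ and $J_{n+1}\preceq(1+K\tau^2/\sigma_1^2)I_k$.

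By (A2) and (4), we can write $m-\hat m_t=By_t$, where $\mathbb E\|y_1\|^2\le k$ and $D_t=u_t^\top y_t$. The update gives

$$y_{t+1}=y_t-\frac{J_t^{-1}u_t(D_t+\zeta_t)}{W_t},\qquad J_{t+1}y_{t+1}=J_ty_t-\frac{u_t\zeta_t}{\omega_t^2}.$$

Take the inner product of these two identities and use $u_t^\top J_t^{-1}u_t=W_t-\omega_t^2$. For $\Phi_t=y_t^\top J_ty_t$, this gives

$$\Phi_{t+1}=\Phi_t+\frac{\zeta_t^2}{\omega_t^2}-\frac{(D_t+\zeta_t)^2}{W_t}.$$

Given $(\mathcal F_t,A_t,m)$, the increment has mean
$$1-\frac{\omega_t^2}{W_t}-\frac{D_t^2}{W_t}\le\log\frac{W_t}{\omega_t^2}-\frac{D_t^2}{W_t}.$$
Sum over $t$, and use $\Phi_{n+1}\ge0$, $\mathbb E\Phi_1\le k$ and the third claim. ∎

### D.4 Proof of Theorem 1

Let $\mathcal A_t=\{a:W_{t,a}\le h\}$, with $h$ chosen below.

**(I) Cost of a play outside $\mathcal A_t$.** Both gaps in $Q_t$ are non-negative, so for every $t$,

$$Q_t\le\Gamma:=\max_{i\le n}\max_{a,b}X_i^\top\big[(\theta_a-\theta_b)-(\theta_{i,a}-\theta_{i,b})\big].$$

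We claim that $\mathbb E\Gamma\le\Delta$. Each sample has the prior as its marginal law. Thus, for $a\ne b$, both differences in the display are $\mathcal N(0,2\sigma_1^2I_d)$. The norm of such a vector has mean at most $\sigma_1\sqrt{2d}$ and, once centered, has proxy $2\sigma_1^2$. The maximum of at most $nK^2$ such norms has mean at most $\Delta/2$, which proves the claim.

For oblivious contexts, $X_t^\top(\theta_a-\theta_b)$ has proxy $2\sigma_1^2$. So does $X_t^\top(\theta_{t,a}-\theta_{t,b})$, since $(X_t,\theta_t)$ has the law of $(X_t,\theta)$. Their difference has proxy $8\sigma_1^2$.

For linear links, the posterior is Gaussian and its covariance is dominated by the prior covariance. Given $\mathcal F_t$, the same difference is then centered Gaussian with variance at most $4\sigma_1^2$. In both cases, $\mathbb E\Gamma\le4\sigma_1\sqrt{\log(nK^2)}$.

**(II) Summation.** By (6), $T_t(r)=T_t(\xi_{t,\cdot})+T_t(D_{t,\cdot})$. Lemma 6(i) applies to the first term. Lemma 6(ii) applies to the second with $j=k$, because $D_{t,a}=(B^\top v_{t,a})^\top y_t$. By Lemma 7,

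$$\mathbb E\sum_tD_t^2\mathbf 1\{A_t\in\mathcal A_t\}\le h\Lambda^{\rm lat}. \tag{12}$$

Suppose that at most $N$ rounds have $A_t\notin\mathcal A_t$, for a deterministic $N$. Then (10) and Cauchy–Schwarz give

$$\mathcal{BR}(n)\le\Big(\beta n\,\mathbb E\sum_ts_t^2\mathbf 1\{A_t\in\mathcal A_t\}\Big)^{1/2}+\sqrt{\nu nh\Lambda^{\rm lat}}+N\Delta. \tag{13}$$

**(III) Choice of $h$.** Take $h=2(\sigma^2+\sigma_1^2)$. A play outside $\mathcal A_t$ has $W_t>2\omega_t^2$. Since $\log2>1/2$, Lemma 7 allows $N=\min\{n,2\Lambda^{\rm lat}\}$. The bound on $\sum_ts_t^2$ now gives (8).

Take instead $h=2\sigma^2$. A play outside $\mathcal A_t$ has $\log(W_t/\sigma^2)>\log2$, so we can take $N=2(\Lambda^{\rm act}+\Lambda^{\rm lat})$. A play inside has $\omega_t^2\le2\sigma^2$, and hence $s_t^2\le2\sigma^2\log(\omega_t^2/\sigma^2)$. This gives (9).

Finally, using $\mathcal A_t=\emptyset$ in (10) gives $\mathcal{BR}(n)\le n\Delta$. ∎

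### D.5 Proof of Theorem 2

**(i)** Let the contexts cycle through $\alpha e_1,\dots,\alpha e_d$, where the $e_i$ are the standard basis vectors and $\alpha\in(0,1]$. Fix a round $t$ with $X_t=\alpha e_i$. Put $z_a=(\theta_a-m)_i/\sigma_1$, so that $z\sim\mathcal N(0,I_K)$. We condition on $m$ and on all other coordinates of the $\theta_a-m$, which are independent of $z$.

Let $\mathsf P_z$ be the law of $(H_t,A_t)$ given $z$, with expectation $\mathsf E_z$. Let $N_a$ count the earlier plays of $a$ in context $\alpha e_i$, so that $\sum_aN_a\le(t-1)/d$. Write $a^*=\arg\max_az_a$, and let $z_{(2)}$ be the second largest entry of $z$.

Form $\tilde z$ by replacing $z_{a^*}$ with an independent standard Gaussian $z'$. For any $F\ge0$, exchanging $z_a$ and $z'$ gives

$$\mathbb EF(\tilde z,a^*)=\sum_a\mathbb E\Big[F(z,a)\mathbf 1\{z'>\max_{b\ne a}z_b\}\Big]\le\mathbb E\Big[\mathbf 1\{z'>z_{(2)}\}\sum_aF(z,a)\Big].$$

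Since $\mathbb P(z'>z_{(2)})=2/(K+1)$, we obtain

$$\mathbb E\,\mathsf P_{\tilde z}(A_t=a^*)\le\frac23,\qquad \mathbb E\,\mathsf E_{\tilde z}N_{a^*}\le\frac{2(t-1)}{dK}.$$

Let $\delta_t=\mathbb E\,\mathrm{TV}(\mathsf P_z,\mathsf P_{\tilde z})$. We bound it in two ways. First, the two laws agree on $\{N_{a^*}=0\}$, so $\delta_t\le2(t-1)/(dK)$. Second, the chain rule gives
$$\mathrm{KL}(\mathsf P_{\tilde z}\,\|\,\mathsf P_z)=\frac{\alpha^2\sigma_1^2(z_{a^*}-z')^2}{2\sigma^2}\,\mathsf E_{\tilde z}N_{a^*}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(z_{a^*})\le1$, so $\mathbb E(z_{a^*}-z')^2\le\mu_K^2+2\le2\beta$. By Pinsker's inequality and Cauchy–Schwarz,
$$\delta_t\le\frac{\alpha\sigma_1}{\sigma}\sqrt{\frac{\beta n}{dK}}.$$

We also need the top gap. Shifting one Gaussian coordinate by $x>0$ and applying Jensen's inequality gives
$$\mathbb P(z_{a^*}-z_{(2)}>x)=K\,\mathbb P\big(z_1-x>\max_{b>1}z_b\big)=\mathbb Ee^{-xz_{a^*}-x^2/2}\ge1-x\mu_K-\frac{x^2}2.$$
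This is at least $8/9$ for $x=1/(10\sqrt\beta)$.

If $\delta_t\le1/9$, then $\mathbb P(A_t=a^*)\le7/9$. In that case, round $t$ has regret at least $\alpha\sigma_1/(10\sqrt\beta)$ with probability at least $1/9$. There are two ways to ensure $\delta_t\le1/9$.

- With $\alpha=1$, it holds whenever $t-1\le dK/18$. The total regret is at least $c\,\sigma_1\min\{n,dK\}/\sqrt\beta$.
- With $\alpha=\min\{1,\frac{\sigma}{9\sigma_1}\sqrt{dK/(\beta n)}\}$, it holds in every round. The total regret is at least $c\min\{n\sigma_1,\sigma\sqrt{ndK}\}/\beta$.

The better of the two choices proves (i).

**(ii)** Put $d'=d-K+1$ and $M_t=\sum_a\hat\Sigma_{t,a}^{-1}$. Consider the subspace of vectors $x$ for which $x^\top\mathbb E[\theta_a\mid H_t]$ is the same for all $a$. By Bayes' formula, it is a function of $H_t$ that does not depend on the policy. Its dimension is at least $d'$, so any orthonormal basis of it contains a vector $u_t$ with $u_t^\top M_tu_t\le\operatorname{Tr}(M_t)/d'$. Set $X_t=\alpha_tu_t$, for deterministic $\alpha_t\in(0,1]$. Then
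$$\operatorname{Tr}M_t=\frac{dK}{\sigma_1^2}+\frac1{\sigma^2}\sum_{i<t}\alpha_i^2.$$

All actions have the same posterior mean reward. By (6), the conditional regret of any policy is therefore

$$\mathbb E_t\max_a\big(D_{t,a}-\mathbb E_tD_{t,a}+\xi_{t,a}\big)\ge\mathbb E_t\max_a\xi_{t,a}\ge\frac{\mu_K}K\sum_as_{t,a}.$$

The first inequality is Jensen's, since $m$ and $\xi_{t,\cdot}$ are independent given $\mathcal F_t$. The second holds because $s\mapsto\mathbb E\max_as_az_a$ is convex and permutation invariant for $z\sim\mathcal N(0,I_K)$.

By Cauchy–Schwarz, $s_{t,a}\ge\alpha_t(u_t^\top\hat\Sigma_{t,a}^{-1}u_t)^{-1/2}$. Convexity of $x\mapsto x^{-1/2}$ then gives

$$\mathcal{BR}(n)\ge\mu_K\sqrt{Kd'}\sum_{t=1}^n\frac{\alpha_t}{\sqrt{\operatorname{Tr}M_t}}.$$

Choose $\alpha_t^2=\sigma^2w\operatorname{Tr}(M_t)/n$. Then $\operatorname{Tr}M_t=(dK/\sigma_1^2)(1+w/n)^{t-1}$, so $\alpha_t^2\le we^w/\rho=1$. The sum equals $\sigma\sqrt{nw}$, as required. If instead $\alpha_t=1$, the sum is at least $n(dK/\sigma_1^2+n/\sigma^2)^{-1/2}=\sigma\sqrt{n\rho/(1+\rho)}$. ∎

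### D.6 Proof of Theorem 3

The derivatives $\dot g$ and $\ddot g$ are the second and third central moments of a variable in $[0,1]$. Hence $0<\dot g\le1/4$ and $|\ddot g|\le\dot g$. Integrating gives, for $u\ne0$,

$$\dot g(z+u)\le e^{|u|}\dot g(z),\qquad |g(z+u)-g(z)|\le e^{|u|}\dot g(z),\qquad \frac{g(z+u)-g(z)}u\ge\frac{\dot g(z)}{1+|u|}. \tag{14}$$

We use two published results.

**(F1)** (Faury et al., 2020, Theorem 1.) Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|\le1$. Let $\epsilon_i$ be martingale differences with $|\epsilon_i|\le1$ and conditional variances $\varsigma_i^2$. For $\lambda>0$, put $G_t=\lambda I_d+\sum_{i<t}\varsigma_i^2x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i<t}\epsilon_ix_i\Big\|_{G_t^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^d\det(G_t/\lambda)^{1/2}}{\delta}.$$

**(F2)** (Bakry–Émery criterion and Herbst's argument; see Bobkov and Ledoux, 2000.) Let $\vartheta$ have density proportional to $e^{-F}$ on a convex set, with $\nabla^2F\succeq V\succ0$ there. If $f$ is $s$-Lipschitz for $\|\cdot\|_V$ on that set, then $f(\vartheta)-\mathbb Ef(\vartheta)$ has proxy $s^2$.

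**(I) Confidence sets.** These sets appear only in the analysis. Let $\lambda=d\log(2nK)$. With sums over $\{i<t:A_i=a\}$, define

$$G_{t,a}(\vartheta)=\lambda I_d+\sum_i\dot g(X_i^\top\vartheta)X_iX_i^\top,\qquad E_{t,a}(\vartheta)=\sum_i\big(Y_i-g(X_i^\top\vartheta)\big)X_i,$$
$$\mathcal B_{t,a}=\big\{\vartheta:\|\vartheta\|\le S,\ \|E_{t,a}(\vartheta)\|_{G_{t,a}(\vartheta)^{-1}}\le4\sqrt\lambda\big\},\qquad \mathcal C_{t,a}=\bigcap_{j\le t}\operatorname{conv}\mathcal B_{j,a}.$$

Let $\mathcal E$ be the event that $\theta_a\in\mathcal B_{t,a}$ and $X_t^\top(\theta_a-\theta_b)\le R$ for all $t\le n$ and all $a,b$. Apply (F1) to each action, given $\theta$, with $\delta=1/(nK)$. Since $\det(G_t/\lambda)\le(1+n)^d$, its radius is at most $4\sqrt\lambda$. Hence $\mathbb P(\mathcal E)\ge1-2/n$.

On $\mathcal E$, take $\vartheta\in\mathcal B_{t,a}$ and put $y=\vartheta-\theta_a$. Let $\chi_i=\int_0^1\dot g(X_i^\top(\theta_a+uy))\,du$ and $M=\frac\lambda{3S}I_d+\sum_i\chi_iX_iX_i^\top$. By (14) and $1+2S\le3S$, the matrix $3SM$ dominates both $G_{t,a}(\vartheta)$ and $G_{t,a}(\theta_a)$. Also
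$$My=E_{t,a}(\theta_a)-E_{t,a}(\vartheta)+\frac\lambda{3S}y.$$
Therefore $\|y\|_M=\|My\|_{M^{-1}}\le8\sqrt{3S\lambda}+2S\sqrt{\lambda/(3S)}$, and so

$$\|\vartheta-\theta_a\|_{G_{t,a}(\theta_a)}\le26S\sqrt\lambda. \tag{15}$$

By convexity, (15) holds for every $\vartheta\in\mathcal C_{t,a}$.

Let $\mathcal A_t$ consist of the actions $a$ for which $\mathcal C_{t,a}$ is non-empty and $X_t^\top(\vartheta-\vartheta')\le1$ for all $\vartheta,\vartheta'\in\mathcal C_{t,a}$. We apply (10) with this set.

**(II) Plays outside $\mathcal A_t$.** Let $\mathcal E'_t$ be the event that $\theta_{t,a}\in\mathcal C_{t,a}$ and $X_t^\top(\theta_{t,a}-\theta_{t,b})\le R$ for all $a,b$. Since $\theta_t$ and $\theta$ have the same law given $\mathcal F_t$, we have $\mathbb P(\mathcal E'_t)\ge1-2/n$.

On $\mathcal E\cap\mathcal E'_t$, (14) gives $r_{A^*}-r_A\le e^R\dot g(Z_t)$. If also $A^*\in\mathcal A_t$, then $|X_t^\top\theta_{t,A^*}-Z_t|\le1+R$, and hence
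$$r'_A-r'_{A^*}\le e^R\dot g(X_t^\top\theta_{t,A^*})\le e^{2R+1}\dot g(Z_t).$$
Thus $Q_t\le4e^{2R}\dot g(Z_t)$ on this event, and $Q_t\le2$ always.

On $\mathcal E$, the condition $A_t\notin\mathcal A_t$ and (15) imply $52S\sqrt\lambda\,\|X_t\|_{G_t^{-1}}>1$, where now $G_t=G_{t,A_t}(\theta_{A_t})$. It follows that

$$\sum_t\dot g(Z_t)\mathbf 1\{A_t\notin\mathcal A_t\}\le52^2S^2\lambda\sum_t\dot g(Z_t)\|X_t\|^2_{G_t^{-1}}\le52^2S^2\lambda\cdot2dK\log(1+n).$$

In the last step, each summand is at most one, so we can use $\min\{1,x\}\le2\log(1+x)$ and the determinant argument of Lemma 7. The second term of (10) therefore contributes at most $8+c\,e^{2R}S^2d^2K\log^2(2nK)$ in total.

**(III) Latent uncertainty.** Put $\bar r_a=\mathbb E_t[r_a\mid m]$. Lemma 6(ii), with $j=K$ and the centered vector, gives
$$T_t(\bar r)\le\Big((K+1)\sum_ap_a\operatorname{Var}_t(\bar r_a)\Big)^{1/2}.$$
Let $I$ denote mutual information. Pinsker's inequality, the chain rule and data processing give

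$$\mathbb E\sum_t\sum_ap_a\operatorname{Var}_t(\bar r_a)\le\frac12\sum_tI(m;Y_t\mid\mathcal F_t,A_t)\le\frac12I(m;H_{n+1})\le\frac12I(m;\theta).$$

The statistic $\Pi(\frac1K\sum_a\theta_a-m_0)$ is sufficient for $m$. It equals $m-m_0$ plus $k$-dimensional Gaussian noise of variance $\sigma_1^2/K$ per coordinate. The capacity of the Gaussian channel gives $I(m;\theta)\le\frac k2\log(1+K\tau^2/\sigma_1^2)$. Hence
$$\mathbb E\sum_tT_t(\bar r)\le\frac12\sqrt{(K+1)n\Lambda^{\rm lat}}.$$

**(IV) Action uncertainty.** Let $\mathcal D_t=\{\theta_a\in\mathcal C_{t,a}\text{ for all }a\}$, which contains $\mathcal E$. Define
$$\xi_a=\mathbf 1_{\mathcal D_t}\big(r_a-\mathbb E_t[r_a\mid m,\mathcal D_t]\big),$$
with $\xi_a=0$ if $\mathbb P_t(\mathcal D_t\mid m)=0$. Then $|r_a-\bar r_a-\xi_a|\le\mathbf 1_{\mathcal D_t^c}+\mathbb P_t(\mathcal D_t^c\mid m)$ for every $a$. Consequently, $\mathbb E\sum_tT_t(r-\bar r-\xi)\le8$.

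For $a\in\mathcal A_t$, let $\underline g_{t,a}=\min_{\vartheta\in\mathcal C_{t,a}}\dot g(X_t^\top\vartheta)$. For every $a$, let
$$V_{t,a}=\sigma_1^{-2}I_d+\sum_{i<t:\ A_i=a\in\mathcal A_i}\underline g_{i,a}X_iX_i^\top.$$
These quantities are $\mathcal F_t$-measurable and do not involve $m$.

Given $(\mathcal F_t,m,\mathcal D_t)$, the density of $\theta_a$ on the convex set $\mathcal C_{t,a}$ is proportional to
$$\exp\Big(-\frac{\|\vartheta-m\|^2}{2\sigma_1^2}+\sum_{i<t:A_i=a}\big(Y_iX_i^\top\vartheta-\phi(X_i^\top\vartheta)\big)\Big).$$
Because the sets $\mathcal C_{i,a}$ are nested, the Hessian of its negative logarithm dominates $V_{t,a}$.

For $a\in\mathcal A_t$, (14) gives $\dot g(X_t^\top\vartheta)^2\le\frac e4\underline g_{t,a}\le\underline g_{t,a}$ on $\mathcal C_{t,a}$. By (F2) and Hoeffding's lemma, $\xi_a$ has conditional proxy
$$\min\big\{1,\ \underline g_{t,a}\|X_t\|^2_{V_{t,a}^{-1}}\big\}.$$
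Since $\xi_a=0$ off $\mathcal D_t$ and this proxy does not involve $m$, it is also a proxy given $\mathcal F_t$ alone.

By the determinant argument, the proxies of the played actions in $\mathcal A_t$ sum to at most $2dK\log(1+n\sigma_1^2/(dK))$. Lemma 6(i) and Cauchy–Schwarz then bound $\mathbb E\sum_tT_t(\xi)$ by the first term of the theorem. Adding (II), (III) and (IV) proves the upper bound.

**(V) Lower bound.** Since $\dot g\le1/4$, we have $\mathrm{KL}(P(\cdot\mid z)\,\|\,P(\cdot\mid z'))\le(z-z')^2/8$. The proof of Theorem 2(i) therefore applies with $\sigma=2$ and its second choice of $\alpha$. In each round, $\max_aZ_{t,a}-Z_t\ge\alpha\sigma_1/(10\sqrt\beta)$ with probability at least $1/9$.

As $n\to\infty$, we have $\alpha\to0$, so eventually $\mathbb P(\alpha\max_a\|\theta_a\|\le1)\ge17/18$. On $[-1,1]$, we have $\dot g\ge\dot g(0)/e$. Each round thus has expected regret at least $c\,\dot g(0)\alpha\sigma_1/\sqrt\beta$, and summing gives the claim. ∎

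### D.7 Proof of Proposition 4

Let $\mathcal A_t=\{a:W_{t,a}\le h\}$. Step 1 is used exactly in the rounds with $A_t\notin\mathcal A_t$. Lemma 7 holds for any policy, so their number is at most the value $N$ from Appendix D.4. Each costs at most $\max_{t,a,b}X_t^\top(\theta_a-\theta_b)$. This maximum has mean at most $\Delta$, also with $\sqrt{8d}$ deleted when contexts are oblivious.

Now consider a round that uses step 2. Write $D_a=D_{t,a}$ and $\bar D=\sum_aP_aD_a$. For every action $b$, the definition of $P$ gives
$$U_b-\sum_aP_aU_a=\frac{K-1/P_b}{\gamma}.$$
Young's inequality gives
$$D_b-\bar D\le\frac1{\gamma P_b}+\frac\gamma4P_b(D_b-\bar D)^2\le\frac1{\gamma P_b}+\frac\gamma4\sum_aP_aD_a^2.$$
Adding these, we get
$$\max_b(U_b+D_b)-\sum_aP_a(U_a+D_a)\le\frac K\gamma+\frac\gamma4\sum_aP_aD_a^2.$$

Given $(\mathcal F_t,m)$, the vector $(U_a+D_a)_a$ has the law of $(Z_{t,a})_a$, by (6). With $\xi'_a=U_a-\hat Z_{t,a}$, we also have $\mathbb E_tZ_t=\mathbb E_t[U_{A_t}+D_{t,A_t}-\xi'_{A_t}]$. Apply (11) to $\xi'$ with $J=A_t$. The conditional regret of this round is then at most

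$$\frac K\gamma+\frac\gamma4\mathbb E_tD_{t,A_t}^2+\sqrt{2\log K\cdot\mathbb E_ts_t^2}.$$

By (12) and the choice of $\gamma$, the first two terms sum to at most $\sqrt{nKh\Lambda^{\rm lat}}$ in expectation. This proves (13) with $K$ in place of $\nu$. Part (III) of Appendix D.4 completes the proof. ∎

### D.8 Proof of Proposition 5

The sampler and the reward noise use $4n$ independent standard Gaussians in total. Put $u=\sqrt{2\log(16n)}$ and consider three events:

1. All $4n$ Gaussians have absolute value at most $u$.
2. The action $A_1$ has $\theta_{A_1}-m\in[0,1]$, and the other action $b$ has $\theta_b-m\ge2$.
3. $m\ge14u$.

The first has probability at least $1/2$. The action $A_1$ depends only on the sampler's Gaussians, so the second has a fixed positive probability given all $4n$ of them. The third is independent of the other two. For $z\sim\mathcal N(0,1)$, its probability is
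$$\mathbb P(z\ge0.7u\sqrt\varepsilon)\ge c\,e^{-0.49\,\varepsilon u^2}\ge c\,(16n)^{-\varepsilon},$$
where we used $\mathbb P(z\ge x)\ge ce^{-x^2}$ for $x\ge0$. The three events thus hold together with probability at least $c\,n^{-\varepsilon}$.

We show by induction that on their intersection the agent never changes its action. Label the actions so that $A_1=1$. Suppose that action 1 was played in rounds $1,\dots,j$, with average reward $\bar Y$. Then $\bar Y\ge13u$. Put $t=j+1$ and $q=j/(j+1)\in[1/2,1)$.

In (3), we have $\bar G_t=q$, $\bar B_t=q\bar Y$ and $\bar\Sigma_t\le1/q\le2$. Hence $\psi_{t,1}\le\bar Y+\sqrt2u$, and so $f_1(\psi_{t,1})\le\bar Y/2+u$. By (2), the two sampled action parameters have means $(1-q)f_1(\psi_{t,1})+q\bar Y$ and $f_1(\psi_{t,1})$, and variances at most one. Therefore

$$\theta_{t,1}-\theta_{t,2}\ge q\big(\bar Y-f_1(\psi_{t,1})\big)-2u\ge\frac{\bar Y}4-3u>0,$$

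and action 1 is played again.

Since $\theta_2-\theta_1\ge1$ on the intersection, the regret there is at least $n$. Regret is non-negative elsewhere, so $\mathcal{BR}(n)\ge c\,n^{1-\varepsilon}$. ∎
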